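# Approximating balanced and Nash fair tours in metric spaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we study tours that are both short and balanced, for positive symmetric costs satisfying the triangle inequality. Suppose that some tour of total cost $P$ has all its edge costs in $[l,u]$. We give a polynomial-time algorithm that finds a tour of total cost $O(P)$ with all its edge costs in $[l/2,\,2u+15l]$. When balance is measured by the ratio of the largest edge cost to the smallest, this yields a tour of ratio at most $4\,\mathrm{OPT}+30$. We show that the factor 4 cannot be lowered, whatever the additive constant, unless P = NP. We also obtain a polynomial-time constant-factor approximation of Nash Fairness (NF) solutions for the total cost and the ratio. When balance is measured by the difference of the extreme edge costs, no multiplicative approximation exists unless P = NP, and we give an additive guarantee instead. Our main tool is a form of Fleischner's theorem that controls how many edges of the Hamiltonian cycle pass close to each of a given family of disjoint stars.

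## 1 INTRODUCTION

The Balanced Traveling Salesman Problem (BTSP) of Larusic and Punnen [11] asks for a tour whose edge costs are as uniform as possible. Such a tour can be very long. Nguyen, Baiou, Nguyen and Vo [13] therefore proposed Nash Fairness (NF) solutions as a compromise between balance and total cost. Their algorithm makes polynomially many iterations, but each iteration solves an NP-hard problem, and the algorithms of [11] are heuristics. We ask what can be guaranteed in polynomial time.

The setting is as follows. We are given a set $V$ of $n\ge 3$ points and a rational metric $d$ on $V$, positive on distinct points. For a tour $H$, let $P(H)$ be its total cost, and let $l(H)$ and $u(H)$ be its smallest and largest edge costs. Balance can be measured by

$$Q(H)=u(H)-l(H)\qquad\text{or}\qquad R(H)=\frac{u(H)}{l(H)}. \tag{1}$$

The *max-min distance* $Q$ is the objective used in [11], [13]. Minimizing the *max-min ratio* $R$ is the same problem for the logarithms of the costs. It is NP-hard to decide whether $Q$ can be zero (Remark 5.3), so our multiplicative guarantees concern $R$.

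Each end of the interval $[l(H),u(H)]$ is well understood on its own. Parker and Rardin [14] approximate the minimum of $u(H)$ within a factor 2. They use Fleischner's theorem [6] that the square of a 2-connected graph is Hamiltonian. Arkin et al. [2] approximate the maximum of $l(H)$ within a factor 2, using Dirac's theorem [5]. Both factors are optimal unless P = NP. Kozma and Mömke [10] give an approximation scheme for the second problem in doubling metrics. Bender and Chekuri [3] control total cost by applying Fleischner's theorem to a cheap 2-connected subgraph, and Manthey and Ram [12] treat several additive objectives. We refer to [16] for a survey. We know of no earlier constant-factor guarantee for both ends at once, even without the total cost.

The two classical arguments do not combine directly. Take an edge $st$ and five internally disjoint paths of the form $s\,x\,v\,x'\,t$, with the shortest-path metric. Split each middle vertex $v$ into two very close points. The pairs at distance 1 form a 2-connected graph, and there is a permutation that moves every point by exactly 1. Now consider a tour with no very short edge and no edge of length at least 3. In each of the five paths, it must join a copy of $v$ to $s$ or $t$, or else it closes a 4-cycle. This is impossible, since $s$ and $t$ have only four edge ends.

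In this paper, we show that both factors 2 can nevertheless be attained together, up to an additive term $15l$ at the upper end, and with total cost within a constant factor (Theorem 3.6). This determines the asymptotic approximation factor of metric BTSP with objective $R$: a tour with $R\le 4\,\mathrm{OPT}+30$ can be found in polynomial time (Theorem 4.1), while $(4-\varepsilon)\mathrm{OPT}+K$ is NP-hard for all constants $\varepsilon>0$ and $K$ (Corollary 5.2). It also gives approximate NF solutions for $P$ and $R$ in polynomial time (Theorem 4.2).

The remaining sections are arranged as follows. Section 2 proves the form of Fleischner's theorem that we need. Section 3 presents and analyzes the algorithm. Section 4 applies it to NF solutions and treats the objective $Q$. Section 5 contains the lower bounds.

## 2 FLEISCHNER'S THEOREM WITH STARS

In this section, $\Gamma$ is a connected simple graph with at least two vertices. A *star* consists of a vertex, its *hub*, and a possibly empty set of neighbors of the hub, its *leaves*. We are given vertex-disjoint stars in which no leaf is a cut vertex of $\Gamma$.

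We follow the approach through ears and Euler tours of [7], [1]. The rerouting in Lemma 2.1 goes back to Říha [15]. What we add is the treatment of the stars and of the cut vertices.

### 2.1 Construction of the ears

Fix a vertex $\rho$ that is not a cut vertex, and start with $U=\{\rho\}$. An *ear* is a walk $v_0v_1\dots v_{k+1}$, with $k\ge1$, whose ends lie in $U$ and whose interior vertices are distinct and lie outside $U$. The ends may coincide, even if $k=1$. Adding the ear puts its interior vertices into $U$, and we call it their *own* ear. One interior vertex of each ear is designated as its *sink*. A sink is *plain* if it is not a cut vertex.

**Lemma 2.1.** *In polynomial time, one can add ears until $U=V(\Gamma)$ so that the following holds. The sequence ends with zero or more* final *ears, each of the form $a\,p\,a$ for a leaf $p$ with hub $a$. Moreover:*

*(a) a plain sink is not an end of any ear;*

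*(b) if the plain sink of a non-final ear belongs to a star, then the hub of this star is an interior vertex of the same ear.*

*Proof.* Call a leaf *waiting* if it is outside $U$ and its hub is in $U$. Let $U^+$ consist of $U$ and the waiting leaves. Suppose that $U^+\ne V(\Gamma)$, and let $D$ be a component of $\Gamma-U^+$.

A *passage* is a walk $w_0w_1\dots w_{k+1}$, with $k\ge1$, whose interior vertices are distinct vertices of $D$ and whose ends lie in $U^+$. Its ends may coincide only at a vertex of $U$. A passage clearly exists if $D$ has two neighbors. If $D$ has a single neighbor $w$, then $w$ is $\rho$ or a cut vertex. Hence $w\in U$, and there is a passage of the form $w\,v\,w$.

We look for a passage $\Pi$ with an interior vertex $y$ that is a cut vertex or has no neighbor in $D\setminus\Pi$. Start with any passage. If it covers $D$, we are done. Otherwise, let $D'$ be a component of $D-\Pi$. As $D$ is connected, some interior vertex of $\Pi$ has a neighbor in $D'$. Let $w_i$ be the last one. If $w_i$ is the only neighbor of $D'$ in $\Gamma$, it is a cut vertex and we are done. If not, we reroute $\Pi$.

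- If an earlier interior vertex has a neighbor in $D'$, let $w_h$ be the last such vertex. Replace the segment from $w_h$ to $w_i$ by a path through $D'$.
- Otherwise, $D'$ has a neighbor $w\in U^+$. If $w=w_0$, replace the segment from $w_0$ to $w_i$ by a path through $D'$. If $w\neq w_0$, replace everything after $w_i$ by a path through $D'$ to $w$.

The new passage $\Pi'$ contains a vertex $y\in D'$ and all neighbors of $D'$ in $D$. So either $y$ has no neighbor in $D\setminus\Pi'$, or some component of $D-\Pi'$ is strictly contained in $D'$. In the second case we repeat with that component. This stops within $|D|$ steps.

Extend the resulting passage by appending to each waiting end its hub. This gives an ear, which we add with sink $y$. Once $U^+=V(\Gamma)$, we add the final ear $a\,p\,a$ for each waiting leaf $p$, where $a$ is its hub.

Let $y$ be the plain sink of a non-final ear. After this ear is added, all neighbors of $y$ lie in $U^+$, so $y$ is not an end of a later passage. If $y$ is a hub, none of its leaves was waiting before. Each of them was therefore in $U$ or lies on the ear, and $y$ never has a waiting leaf. This proves (a) for $y$. The sinks of final ears satisfy (a) because the ends of final ears are hubs.

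If $y$ is a leaf, its hub was not in $U$ when $D$ was chosen, since $y\notin U^+$. A hub is never waiting, so the hub was in $D$. As a neighbor of $y$, it lies on the passage. This proves (b). □

### 2.2 Construction of the cycle

Give two *tokens* to each cut vertex and one token to every other vertex. We build a multigraph $M$ on $V(\Gamma)$, with loops allowed, whose edges are the tokens. Each end of a token of $v$ will be $v$ or a neighbor of $v$.

Treat the ears in reverse order. When we reach $v_0v_1\dots v_{k+1}$, call an interior vertex *odd* if its current degree in $M$ is odd.

*Case 1: some interior vertex is odd.* An *arm* is an initial segment $v_0\dots v_j$ of the ear, or of its reverse, with an odd number of odd vertices among $v_1,\dots,v_j$. If the ear has an odd number of odd vertices, we use the arm $v_0\dots v_k$. Otherwise, we cut the ear after its first odd vertex and use the two resulting arms.

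On an arm $v_0\dots v_j$, the first token of $v_j$ is $v_{j-1}v_j$. For $1\le i<j$, the first token of $v_i$ is $v_{i-1}v_i$ if $\{v_{i+1},\dots,v_j\}$ contains an odd number of odd vertices, and $v_{i-1}v_{i+1}$ otherwise.

*Case 2: no interior vertex is odd.* Let $v_j$ be the sink. The first token of $v_i$ is $v_{i-1}v_i$ for $1\le i<j$, and $v_iv_{i+1}$ for $j<i\le k$. If the sink is plain, its token is $v_{j-1}v_{j+1}$. Otherwise, its two tokens are $v_{j-1}v_j$ and $v_jv_{j+1}$.

In both cases, each remaining second token of an interior vertex becomes a loop at that vertex. After all ears are treated, the token of $\rho$ becomes a loop at $\rho$. We regard this loop as the own ear of $\rho$.

**Lemma 2.2.** *(a) All degrees of $M$ are even, and all edges of $M$ lie in one component.*

*(b) From the tokens of its own ear, a vertex that is not a sink receives at least one end, and at least three if it is a cut vertex. A sink that is a cut vertex receives at least two.*

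*(c) Every cut vertex has degree at least 4 in $M$. At every vertex, at most half of the ends come from the tokens of any single vertex.*

*Proof.* On an arm, the placement gives even total degree to each set $\{v_{i+1},\dots,v_j\}$ with $0\le i<j$. So $v_1,\dots,v_j$ get even degrees. Each of $v_0,\dots,v_{j-1}$ is joined to a later vertex of the arm, so the arm becomes connected.

In Case 2, every interior vertex gains an even number of ends. All vertices of the ear become connected, except for a plain sink, which has degree 0 by Lemma 2.1(a).

Ears treated afterwards do not touch these interior vertices, and $\rho$ has even degree because all other vertices do. Connectivity follows by induction over the ears in their original order, again by Lemma 2.1(a). This gives (a), and (b) is immediate from the placement.

Let $v$ be a cut vertex, and let $B$ be a component of $\Gamma-v$ that avoids $\rho$. Just before the ear of $v$ was added, $U$ was connected and avoided $v$, so it avoided $B$. The ear passes through $v$ only once, so it also avoids $B$. Hence only the tokens of vertices of $B$ have ends in $B$. These tokens lie within $B\cup\{v\}$, and by (a) they put a positive even number of ends on $v$. The tokens of $v$ put two or three ends on $v$. By parity, the degree of $v$ is at least 4 or at least 6, respectively.

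In every other situation, the tokens of a vertex $v$ put at most two ends on a vertex $c$. They put two only if the ear of $v$ is $c\,v\,c$, or if $v=c=\rho$. In the first case, $c$ is not a plain sink and receives another end from its own ear. In the second, it receives an end from the first ear. So $c$ has degree at least 4, and (c) follows. □

In a cyclic order of the tokens, a *link* is a pair formed by a token and its successor. Let $d$ be any nonnegative weighting of the edges of $\Gamma$, with total weight $d(\Gamma)$, and put $d(v,v)=0$.

**Theorem 2.3.** *In polynomial time, one can find a cyclic order of the tokens and a vertex for each link, called its* center, *with the following properties.*

*(a) The tokens of a link belong to two different vertices $v,w$, each equal or adjacent to the center $c$.*

*(b) The sum of $d(v,c)+d(c,w)$ over all links is at most $2d(\Gamma)$.*

*(c) Distinct links can be assigned to the tokens of the cut vertices and of the stars, with at most one exceptional token in each star. The link assigned to a token of $v$ is centered at $v$ or at the hub of the star containing $v$.*

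*Proof.* Color each token by its vertex. We use Kotzig's argument [9] to find an Euler tour of $M$ in which consecutive edges have different colors.

At a vertex of degree $2h$, list the ends color by color, and pair the $i$-th with the $(i+h)$-th. Paired ends have different colors by Lemma 2.2(c). The pairs split $M$ into closed trails. If there are several trails, two of them have pairs at a common vertex. Both other pairings of these four ends merge the two trails, and at least one of them still pairs different colors. Repeating this gives the Euler tour.

Take the tokens in the order of this tour. The center of a link is the vertex at which its two tokens are paired. This gives (a). Each edge $vc$ of $\Gamma$ lies on at most one ear. In that ear, at most two ends are placed at $c$ by tokens of $v$ or at $v$ by tokens of $c$. This gives (b).

For (c), note that a vertex of degree $2h$ is the center of $h$ links. By Lemma 2.2, there are enough links at each cut vertex that is not a hub, and at each leaf that is not a sink. Now let $a$ be a hub with $f$ final ears. Each final ear falls under Case 2 and adds a loop at $a$.

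If $a$ is not a sink, Lemma 2.2(b) and parity give enough links at $a$ for its own tokens and for these $f$ leaves. By Lemma 2.1(b), at most one other leaf is a sink. Its token is the exception.

If $a$ is a sink, Lemma 2.1(b) shows that no leaf of its star is the sink of a non-final ear. If $a$ is plain, then $f=0$ and its token is the exception. If $a$ is a cut vertex, at least $f+1$ links are centered at $a$, and one of its two tokens is the exception. □

We say that a token *owns* the link assigned to it.

## 3 ALGORITHM FOR FINDING BALANCED TOURS

Fix $r>0$ and $u\ge2r$, and suppose that some tour has all its edge costs in $[2r,u]$. Let $H^\circ$ be a cheapest such tour and let $P^\circ$ be its cost. The algorithm does not know $H^\circ$. We will often use

$$nr\le P^\circ/2. \tag{2}$$

Two points are *near* if their distance is less than $r$. An edge joining near points is *short*. Let $N(x)$ be the set of points near $x$, including $x$. No edge of $H^\circ$ has both ends in $N(x)$, so $|N(x)|\le n/2$.

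The algorithm first builds a tour on a well-separated set of points. It then inserts most other points in pairs, which changes the existing edges only slightly. The points that cannot be paired form small groups, far from each other. Theorem 2.3 provides enough edges around each group to absorb it.

**Algorithm 1**

**Input:** A metric $(V,d)$ and numbers $r>0$, $u\ge 2r$.

**Output:** A tour with all edge costs in $[r,\,2u+30r]$, if some tour has all edge costs in $[2r,u]$.

```
1. if |N(x)| = n/2 for some x, return a tour with no short edge
2. choose the skeleton S                              (Section 3.1)
3. pair points outside S into dominoes                (Section 3.2)
4. build a tour T0 of S and insert the dominoes       (Section 3.3)
5. insert the other points and remove the short edges (Section 3.4)
```

We settle Step 1 first. The graph of pairs that are not near has minimum degree at least $n/2$. So it has a Hamiltonian cycle [5], which can be found in polynomial time [4]. If $|N(x)|=n/2$, then $H^\circ$ alternates between $N(x)$ and its complement. All points then lie within $u+r$ of $x$, so all distances are at most $2u+2r$. Moreover, every tour costs at most $2\sum_p d(x,p)\le P^\circ+2nr\le2P^\circ$.

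From now on, $|N(x)|<n/2$ for all $x$.

### 3.1 The skeleton

Let $W$ be a maximal set of points no two of which are near. Every point is near a point of $W$, so $|W|\ge2$. Let $\Gamma$ be the graph on $W$ whose edges are the pairs at distance at most $u+5r$.

**Lemma 3.1.** *(a) $\Gamma$ is connected. If $s$ is a cut vertex of $\Gamma$, then some point $s'\ne s$ is near $s$, and all other points of $W$ are at distance at least $3r$ from $s$.*

*(b) One can find in polynomial time a connected spanning subgraph $\Gamma'$ of $\Gamma$ with the same cut vertices and with $d(\Gamma')\le5P^\circ$.*

*Proof.* Map each point to a point of $W$ near it. The image of $H^\circ$ is a closed walk in $\Gamma$, possibly with pauses, that visits all of $W$. So $\Gamma$ is connected.

If $N(s)=\{s\}$, the image of the path $H^\circ-s$ shows that $\Gamma-s$ is connected. Suppose next that $d(s,t)<3r$ for some $t\in W\setminus\{s\}$. Send to $t$ all points that were mapped to $s$. No two of them are consecutive on $H^\circ$, so consecutive points have images within $u+4r+r$ of each other. Again $\Gamma-s$ is connected. This proves (a).

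Let $T$ be a minimum spanning tree of $W$. Then $d(T)\le P^\circ$, and $T\subseteq\Gamma$ because $\Gamma$ is connected. For each $s$ that is not a cut vertex of $\Gamma$, we add edges that connect the components of $T-s$.

First, join by a path those neighbors $q$ of $s$ in $T$ that satisfy $d(s,q)\le(u+5r)/2$. This path lies in $\Gamma$. Then complete the connection with edges of $\Gamma-s$. At most one edge is needed for each remaining neighbor $q$, and it costs at most $u+5r<2d(s,q)$.

The edges added for $s$ cost at most twice the weight of the edges of $T$ at $s$. So all added edges together cost at most $4d(T)$. □

The *skeleton* $S$ consists of $W$ and one near point $s'\neq s$ for each cut vertex $s$. We identify its points with the tokens of Section 2, so that $s$ and $s'$ are the two tokens of $s$. By Lemma 3.1(a), tokens of different vertices are never near.

### 3.2 Dominoes

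A *domino* is a pair of points of $V\setminus S$ at distance at least $2r$. We form disjoint dominoes in three rounds.

**Round 0.** Take a maximal family of disjoint pairs in $V\setminus S$ whose lengths lie in $[2r,8r]$.

Any two remaining points are at distance less than $2r$ or more than $8r$. They therefore split into classes $X_1,\dots,X_m$ of diameter less than $2r$, at distance more than $8r$ from each other. Choose $x_i\in X_i$ and put

$$C_i=\{p\in V: d(x_i,p)<4r\},\qquad \mu_i=\max\{|N(y)|: y\in V,\ d(x_i,y)<3r\}.$$

The sets $C_i$ are disjoint, and $2\mu_i+1\le n$. Let $Z_i$ initially consist of the $\max(|C_i|,2\mu_i+1)$ points closest to $x_i$. Then $C_i\subseteq Z_i$.

**Lemma 3.2.** *For the initial sets $Z_i$, every $p\in Z_i$ satisfies $d(x_i,p)\le u+4r$, and*

$$\sum_i\sum_{p\in Z_i}d(x_i,p)\le8P^\circ. \tag{3}$$

*Proof.* Let $y$ attain $\mu_i$, so that $N(y)\subseteq C_i$. The $2\mu_i$ edges of $H^\circ$ that leave $N(y)$ reach at least $\mu_i+1$ points. Otherwise, they would form the whole tour and we would have $n=2\mu_i$.

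Take $N(y)$ together with $\mu_i+1$ of these neighbors. A point of $N(y)$ is within $4r$ of $x_i$. A neighbor is within $4r$ plus the cost of an edge of $H^\circ$ that joins it to $N(y)$.

Comparing $Z_i$ with this set, or with $C_i$, gives the first claim. Since $2\mu_i+1\le3|C_i|$, it also bounds the inner sum in (3) by $12r|C_i|$ plus the cost of the edges of $H^\circ$ that meet $C_i$. The total is at most $12nr+2P^\circ\le8P^\circ$. □

A point of some $X_i$ is *single* while it is in no domino. The index $i$ is *active* while $X_i$ contains a single point. The next two rounds make the sets $Z_i$ of the active indices disjoint. They use sets $Z_i'$, which are initially empty.

**Round 1.** While there are an active $i$ and a single point $y\in Z_i\setminus X_i$, pair $y$ with a single point of $X_i$.

**Round 2.** While there are active $i\ne j$ and a point $p\in Z_i\cap Z_j$, name the indices so that $d(x_i,p)\ge d(x_j,p)$. Pair a single point of $X_i$ with a single point $y\in X_j$. Delete $p$ from $Z_i$ and add $y$ to $Z_i'$.

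From here on, the words single and active and the sets $Z_i,Z_i'$ refer to the end of Round 2.

**Lemma 3.3.** *Every domino has length at most $2u+12r$, and their total length is at most $26P^\circ$. For the active indices:*

*(a) the sets $Z_i$ are pairwise disjoint, and $C_i\subseteq Z_i$;*

*(b) $|Z_i\cup Z_i'|\ge2\mu_i+1$, and every point of $Z_i'$ is paired with a point of $X_i$;*

*(c) every domino that meets $Z_i\setminus X_i$ has length at most $u+6r$.*

*Proof.* A domino of Round 0 has length at most $8r\le u+6r$. A domino of Round 1 has length at most $d(x_i,y)+2r\le u+6r$. A domino of Round 2 has length at most $2d(x_i,p)+4r\le2u+12r$. Each term of (3) is used at most once in each round, and there are at most $n/2$ dominoes. So the total length is at most $24P^\circ+4nr\le26P^\circ$.

A point $p$ deleted from $Z_i$ satisfies $2d(x_i,p)\ge d(x_i,x_j)>8r$, so it is not in $C_i$. With the stopping rule of Round 2, this gives (a).

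An index $i$ that is active at the end was active throughout. Hence, after Round 1, no point of $Z_i\setminus X_i$ was single. No such point is paired in Round 2, which gives (c). For the same reason, each point added to $Z_i'$ lies outside $Z_i$. So $|Z_i\cup Z_i'|$ never changes, which gives (b). □

### 3.3 A tour of the skeleton and the dominoes

For each active $i$, choose $a_i\in W$ near $x_i$. Form the star with hub $a_i$ whose leaves are the other points of $Z_i\cap W$ that are not cut vertices of $\Gamma$. Its edges lie in $\Gamma$ by Lemma 3.2. All its tokens lie in $Z_i$, since the tokens of $a_i$ lie in $C_i$. In particular, the stars are disjoint.

Add the edges of the stars to $\Gamma'$. The resulting graph lies between $\Gamma'$ and $\Gamma$, so it has the same cut vertices. Its weight is at most $5P^\circ+8P^\circ+nr\le13.5P^\circ$.

Applied to this graph, Theorem 2.3 gives a tour $T_0$ of $S$ with no short edge. (If $|S|=2$, it consists of two parallel edges.) For an edge $e$ of $T_0$, let $\omega(e)$ be the sum of the distances from its two ends to its center. Each token is within $r$ of its vertex, so each of these distances is at most $u+6r$. Thus

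$$d(e)\le\omega(e)\le2u+12r,\qquad\sum_e\omega(e)\le27P^\circ+2nr\le28P^\circ. \tag{4}$$

For each active $i$, all points $p\in Z_i\cap S$ but at most one own an edge of $T_0$. The center $c$ of this edge is the vertex of $p$ or the hub $a_i$, so

$$d(x_i,c)\le d(x_i,p)+r. \tag{5}$$

**Lemma 3.4.** *The dominoes can be inserted into $T_0$ in polynomial time to give a tour $T_1$ with no short edge. The edges of $T_1$ are in bijection with the edges of $T_0$ together with two copies of each domino. Each edge arises from its counterpart by moving at most one end, by less than $2r$.*

*Proof.* Orient $T_0$, and let $s^+$ be the successor of $s$ in $T_0$. For each $s\in S$, we maintain a *service edge* in the current tour. Service edges are distinct, and each is identical to its counterpart. The service edge of $s$ is initially $ss^+$. Later, it is a domino with an end near $s$.

Let $bb'$ be the next domino. No point is near both $b$ and $b'$, so $N(b)\cap S$ is a nonempty proper subset of $S$. If the service edge of some $s\in N(b)\cap S$ is a domino, call it $zw$, with $z$ near $s$. Otherwise, choose $s\in N(b)\cap S$ with $s^+\notin N(b)$, and put $z=s$, $w=s^+$. In both cases $d(z,b)<2r$.

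Suppose that $z\notin N(b')$ and $w\notin N(b)$. This always holds in the second case. Replace $zw$ by the path $z\,b'\,b\,w$, which has no short edge. The edge $bw$ corresponds to $zw$, and the edges $zb'$ and $b'b$ correspond to the new domino.

Otherwise, $zw$ is a domino, and $z\in N(b')$ or $w\in N(b)$. Replace $zw$ by the path $z\,b\,b'\,w$. Since $zw$ and $bb'$ both have length at least $2r$, neither $zb$ nor $b'w$ is short. If $z\in N(b')$, then $b'w$ corresponds to $zw$ and $zb$ to the new domino. If not, then $w\in N(b)$, and these two roles are exchanged. The middle edge is the other copy of the new domino.

In all cases, $bb'$ becomes the service edge of $s$. An edge with a moved end is not a service edge, so it is never changed again. □

By (4) and Lemma 3.3, all edges of $T_1$ have length at most $2u+14r$, and

$$P(T_1)\le28P^\circ+52P^\circ+2nr\le81P^\circ. \tag{6}$$

Ownership passes from $T_0$ to $T_1$ through the bijection. In addition, the two points of a domino own its two edges, one each. No edge has two owners.

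An edge of $T_1$ is *reserved* for an active index $i$ if its owner is in $Z_i$ and it has no end in $C_i$. By Lemma 3.3(a), no edge is reserved twice. The *pool* of $i$ consists of the edges that have an end in $C_i$ or are reserved for $i$. Let $k_i$ be the number of single points in $X_i$.

**Lemma 3.5.** *(a) The pool of each active index $i$ has at least $2\mu_i-k_i$ edges.*

*(b) Both ends of an edge $e$ reserved for $i$ lie within $2u+13r$ of $x_i$. If $h(e)$ is the distance from $x_i$ to the closer end, then the sum of $2h(e)$ over all reserved edges is at most $47P^\circ$.*

*Proof.* By Lemma 3.3(a), the only single points in $Z_i\cup Z_i'$ are those of $X_i$. All its other points, with at most one exception, own edges. By Lemma 3.3(b), these are at least $2\mu_i-k_i$ edges.

An edge owned by a point of $X_i\cup Z_i'$ corresponds to a domino with an end in $X_i$. By Lemma 3.4, it has an end in $C_i$. So all the edges just counted are in the pool, which proves (a).

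It also follows that the owner $p$ of a reserved edge $e$ lies in $Z_i\setminus X_i$. If $p$ is in a domino, then $h(e)\le d(x_i,p)+2r$. By Lemma 3.3(c), both ends of $e$ are then within $(u+4r)+(u+6r)+2r$ of $x_i$.

If $p\in S$, let $e_0$ be the counterpart of $e$. By (5), we have $h(e)\le d(x_i,p)+\omega(e_0)/2+3r$, and both ends of $e$ are within $(u+5r)+(u+6r)+2r$ of $x_i$.

By (3) and (4), the sum in (b) is at most $16P^\circ+28P^\circ+6nr\le47P^\circ$. □

### 3.4 Removal of the short edges

The last step applies the exchange argument of [4], [5] inside each pool.

**Theorem 3.6.** *Let $d$ be a metric, let $r>0$, and suppose that some tour of cost $P^\circ$ has all its edge costs in $[2r,u]$. Then Algorithm 1 finds in polynomial time a tour of cost at most $140P^\circ$ with all its edge costs in $[r,\,2u+30r]$.*

*Proof.* We may take the given tour to be $H^\circ$, and it remains to describe and analyze Step 5. Put $\varphi(p)=x_i$ if $p\in C_i$ for an active $i$, and $\varphi(p)=p$ otherwise. The *image* of an edge $pq$ is $\varphi(p)\varphi(q)$. The lengths of an edge and of its image differ by at most $8r$.

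*Insertion.* For each active $i$, choose a tour edge $zw$ with $z\in C_i$ and, if possible, $w\notin C_i$. Insert the $k_i$ single points of $X_i$ between $z$ and $w$. If $zw$ was reserved, pass the reservation to the new edge at $w$. This edge has the same image as $zw$, and it is not short when $w\notin C_i$. If no choice with $w\notin C_i$ exists, the whole tour lies in $C_i$. Then $i$ is the only active index and no edge is reserved.

The insertions add only loops to the multiset of images. We now have a tour of $V$ with three properties:

1. The pool of each active index $i$ has at least $2\mu_i$ edges.
2. For every short edge, there is an active $i$ such that both ends are at distance less than $3r$ from $x_i$.
3. No short edge is reserved.

*Exchange.* Orient the tour, and let $xy$ be a short edge, with $i$ as in property 2. At most $\mu_i$ edges start in $N(x)$, and at most $\mu_i$ edges end in $N(y)$. The edge $xy$ does both. By property 1, the pool of $i$ contains an edge $zw$ with $z\notin N(x)$ and $w\notin N(y)$.

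The points $x,y,z,w$ are distinct. Replace $xy$ and $zw$ by $xz$ and $yw$, reversing the segment from $y$ to $z$. The result is a tour, and neither new edge is short. There are two cases.

- The edge $zw$ has an end in $C_i$. Then the multiset of images does not change. If $zw$ was reserved for another index, pass the reservation to a new edge with the same image. All pools keep their sizes.
- The edge $zw$ is reserved for $i$. Both new edges have an end in $C_i$, so the pool of $i$ keeps its size. For another active index $j$, the edge $xy$ is not in the pool of $j$, by properties 2 and 3. If $zw$ is in that pool, it has an end in $C_j$, and so does one of the new edges. Hence no pool shrinks.

So the three properties are preserved, and the number of short edges decreases. After at most $n$ exchanges, none is left.

*Largest edge.* The images of the edges of $T_1$ have length at most $2u+22r$. Only exchanges of the second kind create new images that are not loops. A reserved edge keeps the image that it had in $T_1$. So by Lemma 3.5(b), the new images $x_i\varphi(z)$ and $x_i\varphi(w)$ have length at most $2u+17r$. Every edge of the final tour therefore has length at most $2u+30r$.

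*Total cost.* An exchange of the second kind uses up the reservation of some edge $e$ of $T_1$. By the triangle inequality, it increases the total length of the images by at most

$$2\min\{d(x_i,\varphi(z)),\,d(x_i,\varphi(w))\}\le2h(e)+8r.$$

Passing to images and back costs at most $16nr$. By (2), (6) and Lemma 3.5(b), the final tour costs at most $81P^\circ+47P^\circ+24nr\le140P^\circ$.

Each pairing, insertion and exchange takes polynomial time, and there are $O(n)$ of them. □

## 4 NASH FAIRNESS SOLUTIONS FOR METRIC BTSP

### 4.1 The max-min ratio

Run Algorithm 1 with $r=l/2$ for every pair of distances $0<l\le u$ of the instance. Discard a run if one of its steps cannot be carried out. Let $\mathcal F$ be the resulting family of $O(n^4)$ tours.

**Theorem 4.1.** *For a metric instance, $\mathcal F$ is computed in polynomial time. For every tour $H$, it contains a tour $H'$ with*

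$$P(H')\le140P(H),\qquad l(H')\ge l(H)/2,\qquad u(H')\le2u(H)+15\,l(H).$$

*In particular, $R(H')\le4R(H)+30$.*

*Proof.* Apply Theorem 3.6 to the run with $l=l(H)$ and $u=u(H)$. □

Following [13], a tour with objective values $(P^*,R^*)$ is an NF solution for $P$ and $R$ if $P(H)/P^*+R(H)/R^*\ge2$ for every tour $H$. It is shown in [13] that minimizing the product of the two objectives gives such a solution. The same argument applies to $\mathcal F$.

**Theorem 4.2.** *For a metric instance, one can find in polynomial time a tour with objective values $(P^*,R^*)$ such that*

$$\frac{140\,P(H)}{P^*}+\frac{4R(H)+30}{R^*}\ge2\qquad\text{for every tour }H. \tag{7}$$

*Proof.* Choose a tour of $\mathcal F$ that minimizes $PR$. For a tour $H$, let $H'$ be given by Theorem 4.1. The left side of (7) is at least

$$\frac{P(H')}{P^*}+\frac{R(H')}{R^*}\ge2\sqrt{\frac{P(H')R(H')}{P^*R^*}}\ge2.\qquad\square$$

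### 4.2 The max-min distance

For $Q$, an additive guarantee follows from two classical ideas: the patching of cycles along a tree [8], and Sekanina's ordering of a tree [17]. Let $\beta$ be the largest edge cost in a minimum spanning tree $T$ of $V$.

**Proposition 4.3.** *For a metric instance, one can find in polynomial time a tour with objective values $(P^*,Q^*)$ such that*

$$3P(H)\,Q^*+\bigl(Q(H)+6\beta\bigr)P^*\ge2P^*Q^*\qquad\text{for every tour }H.$$

*Proof.* For each pair of distances $0<l\le u$, solve an assignment problem to find a cheapest permutation $\sigma$ with $d(x,\sigma x)\in[l,u]$ for all $x$, if one exists. Let $F$ be a minimal set of edges of $T$ that connects the cycles of $\sigma$.

Traverse each component of $F$ depth first. List the vertices of even depth on entry and those of odd depth on exit. Cyclically consecutive vertices are then at most three edges apart, and the cyclic order is a shortcut of the traversal. Let $\pi$ be the permutation with these cyclic orders as its cycles, fixing all other points. Then $d(x,\pi x)\le3\beta$ and $\sum_x d(x,\pi x)\le2d(T)$.

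Multiply $\sigma$ by the cycles of $\pi$ one at a time. By the minimality of $F$, each of them has its points in different current cycles, and it merges these cycles. So $\sigma\pi$ is a tour. Moreover,

$$|d(x,\sigma\pi x)-d(\pi x,\sigma\pi x)|\le d(x,\pi x).$$

For $l=l(H)$ and $u=u(H)$, this tour has $P\le3P(H)$ and $Q\le Q(H)+6\beta$. Choose a tour that minimizes $PQ$ over all runs, and conclude as in Theorem 4.2. □

## 5 HARDNESS RESULTS

The next construction joins the standard hard instances for the smallest edge [2] and for the largest edge [14]. Two paths keep them apart, so that a tour cannot use one instance to repair the other.

**Theorem 5.1.** *For every fixed integer $t\ge2$, it is NP-hard to distinguish metric instances that have a tour with $R\le t/2$ from those in which every tour has $R\ge2t$.*

*Proof.* We reduce from the Hamiltonian path problem in a graph $G$ with $g\ge2$ vertices.

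Let $A$ consist of six disjoint copies of $G$ and five further vertices, each adjacent to all vertices of the copies. If $G$ has a Hamiltonian path, so does $A$. If not, at least twelve disjoint paths are needed to cover the copies, so at least seven are needed to cover $A$.

Let $B$ consist of another copy of $G$, a vertex $o$, and two paths $o\,p_1p_2p_3$ and $o\,q_1q_2q_3$. Join $p_3$ and $q_3$ to every vertex of this copy of $G$.

The points are the vertices of $A$ and of $B-o$. Two vertices of $A$ are at distance 2 if they are adjacent, and at distance 1 otherwise. Every other distance is $t$ times the distance in $B$, where all vertices of $A$ are placed at $o$. This is a metric.

Suppose that $G$ has a Hamiltonian path. Follow a Hamiltonian path of $A$, then $p_1p_2p_3$, then a Hamiltonian path of the copy of $G$ in $B$, and then $q_3q_2q_1$. This tour has edge costs 2 and $t$, so $R=t/2$.

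Suppose now that $G$ has no Hamiltonian path, and let $H$ be any tour. Since $6g+5>g+6$, some edge of $H$ lies within $A$. So $l(H)\le2$, and we are done if $u(H)\ge4t$.

Otherwise, every edge of $H$ that leaves $A$ ends at one of the six points $p_i,q_i$. So $H$ induces at most six paths on $A$. One of them contains a pair that is not an edge of $A$, and hence $l(H)=1$.

If $u(H)<2t$, then $H$ must contain $p_2p_3$ and $q_2q_3$. Only two of its edges can then leave the copy of $G$ in $B$, so $G$ has a Hamiltonian path. This is a contradiction. Hence $u(H)\ge2t$ and $R(H)\ge2t$. □

**Corollary 5.2.** *Let $\varepsilon>0$ and $K$ be constants. Unless P = NP, no polynomial-time algorithm finds a tour with $R\le(4-\varepsilon)\min_HR(H)+K$ for every metric instance.*

*Proof.* We may assume that $\varepsilon<4$. Choose an integer $t\ge2$ with $t>2K/\varepsilon$. Then $(4-\varepsilon)t/2+K<2t$, and Theorem 5.1 applies. □

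**Remark 5.3.** Add to a graph $G$ a vertex adjacent to all others. Give cost 1 to the edges and cost 2 to the other pairs. Then $\beta=1$. The minimum of $Q$ is 0 if $G$ has a Hamiltonian path, and 1 otherwise. So, unless P = NP, the max-min distance cannot be approximated within any factor, nor with additive error less than $\beta$.

## 6 CONCLUSION

We have shown that, in a metric space, the smallest edge, the largest edge and the total cost of a tour can be approximated together in polynomial time. For the max-min ratio, the best asymptotic approximation factor is 4 unless P = NP. The same algorithm gives constant-factor approximate NF solutions for the total cost and the ratio, without solving any NP-hard subproblem.

Two questions remain open. First, we do not know whether the interval $[l/2,\,2u+15l]$ can be replaced by $[l/2,\,2u]$. When no additive constant is allowed, our results only place the best factor for the ratio between 4 and 34. Second, the factor 140 on the total cost comes from rough estimates, and a much smaller constant would be needed for practical use.
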